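\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\xg}{x_{\mathrm{good}}}
\newcommand{\xb}{x_{\mathrm{bad}}}
\newcommand{\xu}{x_{\mathrm{unst}}}
\newcommand{\ub}{u_{\mathrm{bad}}}
\newcommand{\uu}{u_{\mathrm{unst}}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{The Cost of Launching the Propagating Wave\\ in Spatially Coupled Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A spatially coupled system needs a seed to start its wave, and in coding the seed is paid for in rate. We determine the smallest seed for bistable scalar systems on a torus, in the continuum limit. A seed may improve the update functions in any monotone way, and its size is the area it removes from under their graphs. The infimum of the sizes of successful seeds is exactly the least potential of a nontrivial stationary profile. At the potential threshold, on a long ring with a symmetric unimodal window, it is the value of an explicit concave program.

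We then show that the cost can be recovered where the wave ends. For every erasure probability below the coupled threshold, a regular LDPC chain can be terminated by checks of bounded degree with no rate loss. Above the uncoupled threshold, the least number of termination checks meets the maximum-likelihood bound up to a term proportional to the chain length times the energy gap. On general symmetric channels below the coupled threshold, a nonlinear, channel-dependent termination removes the rate loss with arbitrarily small bit error probability.
\end{abstract}

\section{Introduction}
Spatial coupling places copies of a graphical model along an axis and connects them through a window of width $W$. It originates in low-density parity-check (LDPC) convolutional codes \cite{FZ}. For wide windows it raises the threshold of belief propagation (BP) to the potential threshold of the single system \cite{KRU11,KRU13,YJNP,KYMP}. The mechanism is a wave: a seed creates a region of low error, whose boundary then travels along the chain. Kudekar, Richardson and Urbanke proved that such waves exist for scalar systems \cite{KRUwave}. El-Khatib and Macris derived a formula for their velocity by differentiating the potential along a translation of the profile \cite{EM1,EM2}.

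The velocity describes a wave that is already moving. Starting the wave has a cost, which in coding is the rate loss of order $W/L$ of a chain of length $L$. El-Khatib and Macris note that the necessary seed is of the order of the window, and they leave its exact determination open \cite[Sec.~I]{EM2}. In \cite{CFMZ} this cost is studied for the coupled Curie-Weiss model, numerically and by approximations. Cheaper terminations of LDPC chains are designed in \cite{KMRU,TKS,SP}, and \cite{Kasai} obtains threshold saturation from a bounded seed in several dimensions. To our knowledge, the least cost has not been determined, nor has the rate loss been shown to be avoidable by changing only the ends of a chain.

This work addresses both questions. For bistable scalar systems in the continuum limit, with seeds measured by area, we find the least cost exactly, for every torus and window (Theorem~\ref{th:seed}). We evaluate it at the potential threshold for long rings and symmetric unimodal windows (Theorem~\ref{th:prog}). On the binary erasure channel (BEC), area is redundancy. For the special seed that reveals a whole interval, these results give only a lower bound on its width.

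For regular LDPC chains of finite width below the coupled threshold, we then remove the rate loss by changing only the two ends. On the BEC the termination is linear, and it is optimal up to a term that vanishes with the energy gap (Theorem~\ref{th:bec}). On a general binary memoryless symmetric (BMS) channel it is nonlinear, and we do not prove that it is optimal (Theorem~\ref{th:bms}).

Several ideas come from earlier work. The critical nucleus is classical in physics \cite{CH}, as is the instability of nonconstant equilibria in reaction-diffusion equations \cite{Matano}. The accounting by areas comes from \cite{AKB,MMU}. Rearrangements and inverse profiles were applied to functionals like ours in \cite{AB,EMRU}. The BMS termination uses successive Wyner-Ziv coding \cite{SM}, in the hashing form of \cite{YAG}.

\section{Preliminaries}
\subsection{Density Evolution and Potential Functions}
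We use the scalar framework of \cite{YJNP,EM1} and suppress the channel parameter. The single system follows the density evolution (DE) recursion $x^{t+1}=f(g(x^{t}))$, where $f$ and $g$ are continuous and strictly increasing. It is \emph{bistable} if it has fixed points $\xg<\xu<\xb$ with $f(g(x))<x$ on $(\xg,\xu)$ and $f(g(x))>x$ on $(\xu,\xb)$.

Until Section~\ref{sec:app} we work between the two stable points. We change coordinates affinely so that $f$ and $g$ are increasing bijections of $[0,1]$. This divides areas by $(\xb-\xg)(g(\xb)-g(\xg))$. We write $\uu=g(\xu)$.

Let $F,G,F^*,G^*$ be the primitives of $f,g,f^{-1},g^{-1}$ that vanish at $0$. The single potential is $U_s(x)=xg(x)-G(x)-F(g(x))$. Following \cite{KRUwave}, we also use
\[
\phi(y,u)=F^*(y)+G^*(u)-yu .
\]
For $u=g(x)$ we have $\min_y\phi(y,u)=G^*(u)-F(u)=U_s(x)$. The \emph{energy gap} is $\Delta=U_s(\xb)-U_s(\xg)=\phi(1,1)$. It vanishes at the potential threshold.

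\subsection{Continuum Limit and Seeds}
Space is the torus $\TT=(\mathbb R/\Lambda\mathbb Z)^d$, with lengths measured in windows. The window $w$ is a bounded, compactly supported probability density on $\mathbb R^d$. A profile is a measurable map $\TT\to[0,1]$. Put $Au(z)=\int w(s)u(z+s)\dd s$, and let $A^*$ be the adjoint of $A$. In the variable $u=g(x)$, one coupled iteration is
\[
Tu=g\big(A^*f(Au)\big).
\]
The map $T$ preserves order and commutes with translations. Define
\begin{align*}
\EE(y,u)&=\int_\TT\big(F^*(y)+G^*(u)-y\,Au-\Delta\big)\dd z,\\
E(u)&=\min_y\EE(y,u)=\EE(f(Au),u).
\end{align*}
Then $E$ is the potential functional of \cite{EM1}, normalized so that $E(1)=0$.

A \emph{seed} is a jointly measurable family of nondecreasing functions $0\le f_z\le f$ and $0\le g_z\le g$, $z\in\TT$. The seeded recursion starts from $u^0\equiv1$ and reads
\begin{equation}\label{eq:seeded}
y^t(z)=f_z\big(Au^t(z)\big),\quad u^{t+1}(z)=g_z\big(A^*y^t(z)\big).
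\end{equation}
The seed is \emph{successful} if $u^t\to0$ almost everywhere. Its \emph{size} is
\[
\Sigma=\int_\TT\dd z\int_0^1\big(f-f_z+g-g_z\big)(s)\dd s .
\]
We write $\Sigma_*$ for the infimum of the sizes of successful seeds.

\section{The Smallest Seed for General Scalar Systems}
\subsection{Statement of main results}
A \emph{nucleus} is a profile $v$ with $Tv=v$, other than the constants $0$ and $1$. The constant $\uu$ is one. A \emph{path} is a family of profiles $u_\theta$, continuous in $L^1$, that runs from the constant $1$ to the constant $0$.

\begin{theorem}\label{th:seed}
For every bistable system, torus and window,
\begin{equation}\label{eq:main}
\Sigma_*=\inf_{\text{nuclei }v}E(v)=\inf_{\text{paths}}\ \sup_\theta E(u_\theta).
\end{equation}
The value of $\Sigma_*$ is the same if seeds may modify only $g$.
\end{theorem}

Revealing all variables on a set of measure $\ell$ means setting $f_z=0$ there. Such a seed therefore needs $\ell\ge\Sigma_*/F(1)$.

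For $d=1$, let $\omega$ be a random variable with density $w$. For $p\in[0,1]$ put
\begin{align*}
\rho_p(\tau)&=\mathbb E\big[p(\tau-\omega)_++(1-p)(\omega-\tau)_+\big],\\
J(p)&=\min_\tau\rho_p(\tau).
\end{align*}
Let $\mathcal K$ be the set of measurable $K:[0,1]^2\to[0,1]$ that satisfy, almost everywhere,
\[
\int_0^1\!K(a,b)\dd a=f^{-1}(b),\quad \int_0^1\!K(a,b)\dd b=1-g^{-1}(a).
\]

\begin{theorem}\label{th:prog}
Consider a bistable system with $\Delta=0$ and $d=1$. Let $w$ be even, nonincreasing in $|s|$, positive for $|s|<\frac12$ and zero for $|s|>\frac12$. Then
\begin{equation}\label{eq:prog}
\lim_{\Lambda\to\infty}\Sigma_*=2\max_{K\in\mathcal K}\iint J(K(a,b))\dd a\dd b ,
\end{equation}
and $\Sigma_*$ is at most this value for every $\Lambda\ge1$. For the uniform window, $2J(p)=p(1-p)$.
\end{theorem}

The program \eqref{eq:prog} is concave, since $J$ is a minimum of affine functions.

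\subsection{Derivation of Theorem \ref{th:seed}}
Call the second and third quantities in \eqref{eq:main} $E_{\rm nuc}$ and $E_{\rm path}$. We show that $\Sigma_*\ge E_{\rm path}\ge E_{\rm nuc}\ge\Sigma_*$. For $y'\le y$ and $u'\le u$, the definition of $\EE$ gives
\begin{align}
\EE(y',u)-\EE(y,u)&=\int_\TT\!\dd z\!\int_{y'}^{y}\!\big(Au-f^{-1}(b)\big)\dd b,\label{eq:dy}\\
\EE(y,u')-\EE(y,u)&=\int_\TT\!\dd z\!\int_{u'}^{u}\!\big(A^*y-g^{-1}(a)\big)\dd a.\label{eq:du}
\end{align}

\emph{Step 1: a seed gives a path.} Take a successful seed and set $y^{-1}\equiv1$, so that $\EE(y^{-1},u^0)=0$. By induction, $y^t$ and $u^t$ are nonincreasing in $t$.

Consider the half-step from $y^{t-1}$ to $y^t$, and put $s=Au^t(z)$. If $b\ge y^t(z)$ and $f^{-1}(b)<s'<s$, then
\[
f_z(s')\le f_z(s)=y^t(z)\le b<f(s').
\]
Hence the inner integral in \eqref{eq:dy} is at most the area between the graphs of $f_z$ and $f$ within the strip $y^t(z)\le b\le y^{t-1}(z)$. These strips do not overlap as $t$ varies.

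By \eqref{eq:du}, the same bound holds, with $g_z$ and $g$, for a move from $u^t$ to any profile $u$ between $u^{t+1}$ and $u^t$. Summing over the half-steps gives $E(u)\le\EE(y^t,u)\le\Sigma$. Linear interpolation of the $u^t$, completed by their limit $0$, is therefore a path on which $E\le\Sigma$. So $\Sigma_*\ge E_{\rm path}$.

\emph{Step 2: a path gives a nucleus.} The map $T$ is continuous from profiles with the $L^1$ distance to $C(\TT)$, and its range is equicontinuous. Define
\begin{align*}
\mathcal B_0&=\{u:\ \max T^nu<\uu\text{ for some }n\ge1\},\\
\mathcal B_1&=\{u:\ \min T^nu>\uu\text{ for some }n\ge1\}.
\end{align*}
These sets are open and contain $0$ and $1$ respectively. By comparison with constants, their orbits converge to $0$ and $1$, so the sets are disjoint. A path is connected, so it contains a profile $u$ that lies in neither set.

For $y=f(Au)$, the profile $Tu$ is the unique minimizer of the strictly convex functional $\EE(y,\cdot)$. Hence $E(Tu)\le E(u)$, with equality only if $Tu=u$, and the same holds for every profile. Let $v$ be a uniform limit point of $T^nu$. Then $E(Tv)=E(v)=\lim_nE(T^nu)$, so $Tv=v$. Since $u\notin\mathcal B_0\cup\mathcal B_1$, the profile $v$ is neither $0$ nor $1$. It is a nucleus with $E(v)\le E(u)$, and so $E_{\rm path}\ge E_{\rm nuc}$.

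\emph{Step 3: a nucleus gives a seed.} Let $v$ be a nucleus. It is continuous, because $v=Tv$. Slide it over the torus to form
\[
\overline v_R(z)=\max_{|h|\le R}v(z+h),\qquad \underline v_R(z)=\min_{|h|\le R}v(z+h).
\]
Every translate of $v$ is fixed by $T$, so $T\overline v_R\ge\overline v_R$ and $T\underline v_R\le\underline v_R$. For large $R$ these profiles are the constants $\max v>0$ and $\min v<1$. Bistability then forces $\min v\le\uu\le\max v$.

Descend from $1$ to $\max v$ through constants, and on to $v$ through the $\overline v_R$. Continue to $\min v$ through the $\underline v_R$, and on to $0$ through constants. This family is nonincreasing and continuous in the uniform norm. It satisfies $Tu\ge u$ before $v$ and $Tu\le u$ after $v$.

Given $\eta>0$, choose members
\[
1=v_0\ge\dots\ge v_m=v\ge\dots\ge v_n=0
\]
with $v_i-v_{i+1}\le\eta$ and $g^{-1}(v_i)-g^{-1}(v_{i+1})\le\eta$. Put $y_i=f(Av_i)$ and $x_i=A^*y_i$. Define a seed by $f_z=f$ and
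\begin{equation}\label{eq:opt}
g_z(x)=\min\Big\{g(x),\ \min_{i<n:\ x_i(z)\ge x}v_{i+1}(z)\Big\}.
\end{equation}
If $u^t\le v_t$ in \eqref{eq:seeded}, then $A^*y^t\le x_t$, and hence $u^{t+1}\le v_{t+1}$. So $u^n=0$ and the seed is successful.

For $v_{i+1}(z)\le a<v_i(z)$, the set of $x$ with $g_z(x)\le a<g(x)$ is $(g^{-1}(a),x_i(z)]$. Therefore
\[
\Sigma=\sum_{i<n}\int_\TT\dd z\int_{v_{i+1}}^{v_i}\big(x_i-g^{-1}(a)\big)_+\dd a .
\]
For $i\ge m$ we have $x_i\le g^{-1}(v_i)$. The integrand is then at most $\eta$, so these terms total at most $\eta|\TT|$.

For $i<m$ we have $x_i\ge g^{-1}(v_i)$, so the positive part can be dropped. By \eqref{eq:du}, the $i$th term equals $\EE(y_i,v_{i+1})-E(v_i)$. By \eqref{eq:dy} and $Av_i-Av_{i+1}\le\eta$,
\[
\EE(y_i,v_{i+1})\le E(v_{i+1})+\eta\int_\TT(y_i-y_{i+1})\dd z .
\]
The sum telescopes, and $\Sigma\le E(v)+2\eta|\TT|$. Thus $\Sigma_*\le E_{\rm nuc}$, using seeds that modify only $g$. \hfill$\blacksquare$

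\subsection{Derivation of Theorem \ref{th:prog}}
The derivative of $G^*-F$ is $g^{-1}-f$. It is positive on $(0,\uu)$ and negative on $(\uu,1)$. Since $\Delta=0$, it follows that $G^*-F>0$ on $(0,1)$. We use two published results.

\begin{itemize}
\item For our windows, this positivity and $\Delta=0$ imply that there is a standing wave \cite{KRUwave}. That is, there are nondecreasing $U,Y$ on $\mathbb R$, with limits $0$ and $1$, such that $Y=f(w*U)$ and $U=g(w*Y)$. They are continuous because $f$ and $g$ are.
\item On a circle, for an even kernel that is nonincreasing in the distance, $\int_{I'}A\mathbf 1_{I}$ is maximized by concentric arcs among sets $I,I'$ of given measures \cite{BT}.
\end{itemize}

\emph{Step 1: level sets.} For $K\in\mathcal K$ we have $F^*(y)=\iint K\mathbf 1_{b<y}$ and $G^*(u)=\iint(1-K)\mathbf 1_{a<u}$. Hence
\begin{equation}\label{eq:layer}
\EE(y,u)=\iint e_{K(a,b)}\big(\{u>a\},\{y>b\}\big)\dd a\dd b,
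\end{equation}
where
\[
e_p(I,I')=(1-p)|I|+p|I'|-\int_{I'}A\mathbf 1_I\ \ge0 .
\]
Let $I,I'$ be concentric arcs of half-lengths $\alpha,\beta$. For $|s|\le\frac12$,
\[
|I'\cap(I-s)|\ge\min(\beta,\alpha-s)+\min(\beta,\alpha+s),
\]
with equality if $1\le|I|\le\Lambda-1$. Averaging over $s$ and using the symmetry of $\omega$ gives
\begin{equation}\label{eq:arcs}
e_p(I,I')\le2\rho_p(\beta-\alpha),
\end{equation}
with equality under the same condition.

\emph{Step 2: upper bound.} Let $P(a)=\inf\{z:U(z)>a\}$ and $Q(b)=\inf\{z:Y(z)>b\}$. Put $\tau=P(a)-Q(b)$ and
\[
K_*(a,b)=\Pr(\omega>\tau).
\]
Then $\int K_*\dd a=(w*U)(Q(b))=f^{-1}(b)$. Likewise $\int(1-K_*)\dd b=(w*Y)(P(a))=g^{-1}(a)$. So $K_*\in\mathcal K$. The function $\rho_p$ is convex, with $\rho_p'(\tau)=p-\Pr(\omega>\tau)$. Hence $\rho_p(\tau)=J(p)$ for $p=K_*(a,b)$.

For $|z|\le\Lambda/2$ set $u_\theta(z)=U(\theta-|z|)$ and $y_\theta(z)=Y(\theta-|z|)$. As $\theta$ goes from $+\infty$ to $-\infty$, the $u_\theta$ form a path. The level sets are concentric arcs, whose half-lengths $\alpha,\beta$ are $\theta-P(a)$ and $\theta-Q(b)$ truncated to $[0,\Lambda/2]$.

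If neither is truncated, \eqref{eq:arcs} gives $e_p\le2\rho_p(\tau)$. Otherwise one arc is empty or full, and
\[
e_p=2p(\beta-\alpha)_++2(1-p)(\alpha-\beta)_+ .
\]
Here $\beta-\alpha$ lies between $0$ and $\tau$, so Jensen's inequality again gives $e_p\le2\rho_p(\tau)$. By \eqref{eq:layer} and Theorem~\ref{th:seed}, $\Sigma_*\le2\iint J(K_*)$.

\emph{Step 3: lower bound.} Fix $K\in\mathcal K$ and $0<\eta<\frac14$. Take a path on which $E\le\Sigma_*+\eta$, and on it a profile $u$ with $\int u=\Lambda/2$. Convexity of $F$ gives $E(u)\ge\int(G^*-F)(u)\dd z$. By Step~2, the set $\{\eta\le u\le1-\eta\}$ thus has measure at most some $C_\eta$ that does not depend on $\Lambda$.

For $\eta\le a\le1-\eta$, the measure of $\{u>a\}$ is then within $\eta\Lambda+C_\eta$ of $\Lambda/2$. It lies in $[1,\Lambda-1]$ for large $\Lambda$. For these $a$, rearrangement and the equality case of \eqref{eq:arcs} bound the integrand of \eqref{eq:layer} below by $2J(K)$. Since $J\le\frac12$,
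\[
\Sigma_*+\eta\ge2\iint J(K)-2\eta .
\]
Letting $\Lambda\to\infty$ and $\eta\to0$ proves \eqref{eq:prog}, with $K_*$ as a maximizer. For the uniform window, $\rho_p$ is minimal at $\tau=\frac12-p$, where it equals $p(1-p)/2$. \hfill$\blacksquare$

The maximizer also gives the denominator of the velocity formula of \cite{EM1} at the threshold. For smooth $g$ and $X=w*Y$,
\[
\int g'(X)X'^2\dd z=\int X'\dd U=\iint w\big(P(a)-Q(b)\big)\dd a\dd b .
\]
For the uniform window this is the area of $\{0<K_*<1\}$.

\section{Applications}\label{sec:app}
We now return to the original coordinates. Section~\ref{sec:gldpc} reads the theorems in terms of rate. The other two subsections apply the idea behind \eqref{eq:opt} at finite $W$: information is released only when the trajectory needs it, which is when it is cheapest.

\subsection{Generalized LDPC Codes}\label{sec:gldpc}
Consider a bistable ensemble on the BEC with $\xg=0$, largest fixed point $\xb$, and optimally decoded component codes at the checks. By the area theorem \cite{AKB}, a component has $\int_0^1(1-g)$ parity checks per edge. Replacing it by one with $g_z\le g$ therefore adds at least $\int_0^1(g-g_z)$ checks per edge.

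This cost can be approached, by the following fact \cite{LMSS,MCT}.
\begin{itemize}
\item[(C)] For all $\theta\in(0,1)$ and $\eta>0$, some LDPC ensemble with bounded degrees has BP threshold above $\theta$ and at most $\theta+\eta$ checks per bit.
\end{itemize}
Used as a component, such a code outputs no erasures for $x\le\theta$. Mixtures over a fine grid of $\theta$ thus perform at least as well as any nondecreasing $g_z$, with redundancy arbitrarily close to $\int(1-g_z)$.

Decoding starts above $\xb$, but this does not change $\Sigma_*$. The lower bound persists by monotonicity. For the upper bound, replace $x_i$ by $x_i+\eta$ in \eqref{eq:opt}. This adds area at most $\eta|\TT|$, and DE falls below $\xb+\eta$ in finitely many steps.

Suppose there are $N$ variables of degree $l$ per position. In the continuum limit, the least redundancy added by strengthening components is then $l\,\xb\,g(\xb)\,\Sigma_*WN$.

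For the uniform window at the threshold, put $\bar p=\int f^{-1}$ in normalized coordinates. Projecting $K$ on functions of $a$ alone and of $b$ alone in \eqref{eq:prog} gives
\[
\Sigma_*\le\bar p(1-\bar p)-\operatorname{Var}f^{-1}-\operatorname{Var}g^{-1},
\]
where the variances refer to a uniform argument. For the $(3,6)$ ensemble, $\xb\approx0.432$ and the bound amounts to about $0.125\,WN$ checks. The standard termination costs about $0.357\,WN$ \cite{KRU11}.

\subsection{Termination Without Rate Loss on the BEC}
Consider the $(l,r)$-regular coupled ensemble of \cite{KRU11}, with $r>l\ge3$ and $L\ge W\ge2$. There are $N$ variables at each position $j=1,\dots,L$. Their edges lead to check positions chosen uniformly from $j,\dots,j+W-1$, each of which holds $Nl/r$ checks. An edge from variable position $j$ to check position $k$ has \emph{type} $(j,k)$. On the BEC$(\epsilon)$,
\[
f(s)=\epsilon s^{l-1},\qquad g(x)=1-(1-x)^{r-1}.
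\]

The checks at positions $W,\dots,L$ are \emph{complete}. The \emph{standard chain} also keeps the others, with their missing variables set to zero. The \emph{open chain} deletes them, which leaves $l(W-1)N+o(N)$ \emph{dangling} edges. Adding at most $(W-1)Nl/r$ checks to the open chain keeps the design rate at or above $1-l/r$.

Let $\epsilon_s$ be the BP threshold of the single system. Let $\epsilon_W\le l/r$ be the infimum over all lengths of the BP threshold of the standard chain. It tends to the potential threshold as $W\to\infty$ \cite{KRU11}. We say that BP \emph{succeeds} if its bit erasure probability vanishes as $N$, and then the number of iterations, tends to infinity.

For $\epsilon>\epsilon_s$ put $\ub=g(\xb)$. For $\beta\in[\ub,1]$, take the largest solution of
\begin{equation}\label{eq:open}
\begin{aligned}
y_j&=f(s_j),\quad s_j=\tfrac1W\textstyle\sum_{k=j}^{j+W-1}u_k,\\
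u_k&=g\big(\tfrac1W\textstyle\sum_{j=k-W+1}^{k}y_j\big)\quad(W\le k\le L),
\end{aligned}
\end{equation}
where $1\le j\le L$ and $u_k=\beta$ for all other $k$. Define
\[
S(\beta)=l\sum_{j=1}^LF(s_j)-l\sum_{k=W}^LG^*(u_k).
\]

\begin{theorem}\label{th:bec}
Let $0<\epsilon<\epsilon_W$.

(a) Checks can be added on the first and last $W-1$ positions of the open chain so that BP succeeds and the design rate exceeds $1-l/r$. All degrees are bounded in terms of $l$ and $r$ alone.

(b) Suppose also that $\epsilon>\epsilon_s$. For every $\delta>0$, BP can be made to succeed with $(S(1)+lL\Delta+\delta)N$ checks on those positions. Conversely, if checks added anywhere make the bit erasure probability of maximum-likelihood decoding vanish, then there are at least $S(1)N-o(N)$ of them.
\end{theorem}

The proof shows that $S(1)+lL\Delta\ge l(W-1)G^*(\ub)$. So the ratio of the bounds in (b) tends to one if $L/W$ stays bounded while $W\to\infty$ and $\epsilon$ tends to the potential threshold.

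We will cut a segment out of a long standard chain and imitate the messages that cross the two cuts. One cut is typically expensive and the other cheap. The next lemma bounds their sum.

\begin{lemma}\label{lem:cut}
Give each edge type of a standard chain of length $M\ge L$ a cost $C_{jk}\ge0$, with $\frac1W\sum_jC_{jk}\le C$ for all $k$. Then some segment of $L$ positions, viewed as an open chain, has
\[
\frac1W\sum_{(j,k)\text{ dangling}}C_{jk}\le(W-1)\,C\,\frac{M+W-1}{M-L+1}.
\]
\end{lemma}
\begin{IEEEproof}
The type $(j,k)$ dangles at the left end of at most $W-1-(k-j)$ segments, and at the right end of at most $k-j$. There are $M+W-1$ check positions. Average over the $M-L+1$ segments.
\end{IEEEproof}

We also need a Riemann sum bound. Let $x^t$ be nonincreasing, $u^{t+1}=g(x^t)$ and $u^0\ge u^1$. Since $x^t\le g^{-1}(a)$ for $a\ge u^{t+1}$,
\begin{equation}\label{eq:riem}
\sum_{t\ge0}x^t(u^t-u^{t+1})\le\int_0^{u^0}\min\{x^0,g^{-1}(a)\}\dd a .
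\end{equation}
If $x^0\le\epsilon$, the right side is at most $(1-(1-\epsilon)^r)/r$. If $u^0=\ub$, it is at most $G^*(\ub)$.

\begin{IEEEproof}[Proof of Theorem \ref{th:bec}]
\emph{Triggers.} Each dangling edge independently draws a \emph{trigger} in $[0,\epsilon]$, from a law that depends on its type. Round the trigger up to a positive multiple $\theta$ of $\eta$. Protect the bits on the edges with the same $j$ and $\theta$ by a random code from (C). This uses at most the trigger plus $2\eta$ checks per edge.

The resulting graph is locally a tree, so DE applies. Consider its limiting fixed point. Every added code at position $j$ sees input erasure probability $y_j$, and if $y_j\le\theta$ its only internal fixed point is zero. Hence:
\begin{itemize}
\item[(T)] In the limit, a dangling edge at position $j$ with trigger at least $y_j$ brings no erasure to its variable.
\end{itemize}

\emph{Part (a).} Run DE on a standard chain of length $M$ from $u^0\equiv1$. Write $y_j^t$ for the variable outputs, $x_k^t=\frac1W\sum_jy_j^t$ for the check inputs, and $u_k^{t+1}=g(x_k^t)$. All of these decrease to zero. Put
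\begin{equation}\label{eq:cost}
C_{jk}=\sum_{t\ge0}y_j^t\,(u_k^t-u_k^{t+1}).
\end{equation}
By \eqref{eq:riem}, Lemma~\ref{lem:cut} applies with $C=(1-(1-\epsilon)^r)/r$. Take $M$ so large that its bound is at most $(W-1)(C+\eta)$, and identify our open chain with the segment that it provides. Give a dangling edge of type $(j,k)$ the trigger $y_j^t$ with probability $u_k^t-u_k^{t+1}$. Its mean trigger is $C_{jk}$.

Suppose that in the limit every message to a variable, on an edge of type $(j,k)$, is erased with probability at most $u_k^t$. This holds for $t=0$. It implies $y_j\le y_j^t$, so the complete checks satisfy the bound for $t+1$. By (T), so do the dangling edges. By induction the limit is zero, and BP succeeds.

We added at most $l(W-1)(C+3\eta)N+o(N)$ checks. With $\eta=(1-l/r)^r/(6r)$ we have $C+3\eta<1/r$. The finitely many ensembles taken from (C) depend only on $l$ and $r$.

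\emph{Part (b), upper bound.} The function $\chi(x)=(l-1)xg'(x)/g(x)$ is strictly decreasing, because
\[
\frac{g(x)}{xg'(x)}=\frac1{r-1}\sum_{i=0}^{r-2}(1-x)^{-i}.
\]
So $\log(f(g(x))/x)$ is strictly concave in $\log x$, with derivative $\chi-1$. It has two zeros, of which $\xb$ is the larger. Hence $\chi(\xb)<1$.

Let $u\ge u'\ge\ub$ solve \eqref{eq:open} with boundary values $\beta\ge\beta'$. Let $D$ be the maximum of $\log(u_k/u'_k)$ over the complete checks. Then \eqref{eq:open} gives $D\le\chi(\xb)\max\{D,\log(\beta/\beta')\}$, so $D\le\log(\beta/\beta')$. The largest solution is therefore Lipschitz in $\beta$, and at $\beta=\ub$ it is the constant bad state.

The expression for $S$ is stationary in each $u_k$ with $W\le k\le L$. It follows that
\begin{align*}
S(1)-S(\ub)&=\frac lW\sum_{(j,k)\text{ dangling}}\int_{\ub}^1y_j(\beta)\dd\beta,\\
S(\ub)&=l(W-1)G^*(\ub)-lL\Delta .
\end{align*}

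Take a partition $1=\beta_0>\dots>\beta_n=\ub$. Give a dangling edge at position $j$ the trigger $y_j(\beta_i)$ with probability $\beta_i-\beta_{i+1}$. If in the limit the dangling edges bring erasures with probability at most $\beta_i$, then $y_j\le y_j(\beta_i)$ by monotonicity. Property (T) then improves the bound to $\beta_{i+1}$. So the limit is at most the bad state. As the partition is refined, the total of these triggers, divided by $N$, tends to $S(1)-S(\ub)$.

Distribute the remaining probability $\ub$ as in (a), but start the long chain from $u^0\equiv\ub$. The same induction shows that BP succeeds. Lemma~\ref{lem:cut} now applies with $C=G^*(\ub)$. As $M\to\infty$, the total of these triggers, divided by $N$, is at most $l(W-1)G^*(\ub)=S(\ub)+lL\Delta$. Adding the two totals and taking $\eta$ small gives the bound.

\emph{Part (b), lower bound.} We use the counting argument of \cite{MMU}. Let $\mathcal V$ be the variables left unresolved by $t$ iterations on the open chain, and let $\mathcal C$ be the complete checks adjacent to them. If $m$ checks are added, the codewords supported on $\mathcal V$ form a space of dimension at least $|\mathcal V|-|\mathcal C|-m$. At least that many bits are undetermined.

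Let $N\to\infty$ and then $t\to\infty$. A variable at $j$ lies in $\mathcal V$ with probability $\epsilon s_j^l=lF(s_j)$, evaluated at $\beta=1$. A check at $k$ lies in $\mathcal C$ exactly when it receives at least two erasures, which has probability $rG^*(u_k)$. Hence $\mathbb E(|\mathcal V|-|\mathcal C|)/N\to S(1)$, and the claim follows.
\end{IEEEproof}

\subsection{Termination Without Rate Loss on BMS Channels}
Let $\mathsf c$ be a BMS channel on which DE of the standard chain reaches perfect decoding for every length. By \cite{KYMP}, this holds below the potential threshold when $W$ is large. Let $h_r<1$ be the entropy of the parity of $r$ uniform bits, given their channel outputs.

We transmit a uniform word of $\{0,1\}^{LN}$ whose syndrome in the open chain is known to the receiver. Equivalently, we use a random coset of the open chain.

\begin{theorem}\label{th:bms}
Let $h_r<\kappa<1$ and $\delta>0$. Using shared randomness, the transmitter can compute a side message of at most $\kappa(W-1)Nl/r$ bits from the first and last $W-1$ positions, with the following property. Given this message, an iterative decoder with $O(N)$ operations has bit error probability at most $\delta+o(1)$ on $\mathsf c$.
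\end{theorem}

To see that there is no rate loss, put $R=1-l/r$ and $B=(W-1)Nl/r$. The open chain carries at least $RLN+B$ bits. The capacity of $\mathsf c$ is at least $R$, so the side message can be sent reliably at rate $\kappa R$, in $B/R$ channel uses. The overall rate is then at least $(RLN+B)/(LN+B/R)=R$.

\begin{IEEEproof}
Take $M$ with $h_r(M+W-1)/(M-L+1)<\kappa$. Take $t_0$ such that $t_0$ iterations on the standard chain of length $M$ leave error probability below $\delta/2$ at every position. By continuity of DE, both inequalities survive a fine enough symmetric quantization of $\mathsf c$. We may thus assume that $\mathsf c$ has finitely many outputs.

\emph{Costs.} Consider an edge of type $(j,k)$, with bit $Z$, in the limiting tree of the long chain. Let $V^t$ be the observations, including positions and syndromes, that determine its check message after $t$ iterations. Here $V^0$ is trivial. Let $O^t$ be the observations that determine the following variable message.

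These variables take finitely many values, and $V^t$ is a function of $V^{t+1}$. Given $Z$, the $V$'s are independent of the $O$'s. Put $C_{jk}=\sum_{t<t_0}I_t$, where
\begin{align*}
I_t&=H(Z|V^t,O^t)-H(Z|V^{t+1},O^t)\\
&=H(V^{t+1}|V^t,O^t)-H(V^{t+1}|V^t,Z).
\end{align*}

For a BMS channel with log-likelihood ratio $\lambda$, put $m_q=1-\mathbb E\tanh^{2q}(\lambda/2)$. We use the following consequences of \cite[Props.~4, 6 and 7]{KYMP}. The quantity $m_q$ is affine in the channel and increases under degradation, and a check node maps $m_q$ to $g(m_q)$. The entropy of a bit given one observation is $\sum_{q\ge1}\gamma_qm_q$, where $\gamma_q=1/(2q(2q-1)\ln2)$. Given two independent observations it is $\sum_q\gamma_qm_qm'_q$.

Thus $C_{jk}$ is the $\gamma_q$-weighted sum of the expressions \eqref{eq:cost}, with each erasure probability replaced by the corresponding $m_q$. Applying \eqref{eq:riem} for each $q$ gives
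\[
\frac1W\sum_jC_{jk}\le\sum_q\gamma_q\frac{1-(1-m_q(\mathsf c))^r}{r}=\frac{h_r}r .
\]
Choose a segment by Lemma~\ref{lem:cut}.

\emph{An ideal decoder.} Suppose that each dangling edge receives an independent sample of $(V^t)_{t\le t_0}$ given its bit, and that BP uses $V^t$ in round $t$. As $N\to\infty$, all messages then have the same laws as in the long chain. So the error probability is below $\delta/2+o(1)$. It remains to deliver such samples.

\emph{Delivery.} We use two standard facts about $n$ independent copies of a finite-valued pair $(V,O)$ and a random hash of the $V$-sequence to $nR'$ bits \cite{CK,YAG}.
\begin{itemize}
\item If $R'<H(V|O)$, the hash value is uniform and independent of the $O$-sequence and the hash function, up to total variation $2^{-cn}$.
\item If $R'>H(V|O)$, the hash value and the $O$-sequence determine the $V$-sequence, except with probability $2^{-cn}$.
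\end{itemize}
Here $c>0$ and $n$ is large.

Group the dangling edges of each type at random into blocks of a fixed size $n$. For each block and each $t<t_0$, share two random hashes of the $V^{t+1}$-sequence. Their rates are $(H(V^{t+1}|V^t,Z)-\eta)_+$ and $I_t+2\eta$. Share also a uniform value for the first hash.

The transmitter samples the $V^{t+1}$-sequence from its law given the bits, the $V^t$-sequence and that value. If this event has probability zero, it samples arbitrarily. It sends the second hash. For small $\eta$ and large $n$, Lemma~\ref{lem:cut} bounds the total length as claimed.

By the first fact, the samples of a block can be coupled to ideal samples, except with probability $t_02^{-cn}$. In the ideal process, the computation trees of the $n$ edges of a block are disjoint with probability $1-o(1)$. The variable message on each edge is a sufficient statistic of $O^t$. By the second fact, the decoder recovers the $V^{t+1}$-sequence from these messages, the $V^t$-sequence and the two hashes, except with probability $2^{-cn}+o(1)$.

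Each failure affects at most $(C'n)^{t_0+1}$ bit decisions, where $C'$ depends only on $l$ and $r$. The expected fraction of decisions that differ from the ideal ones is therefore $O(n^{t_0+1}2^{-cn})+o(1)$. A large fixed $n$ makes this at most $\delta/2+o(1)$. Each block takes constant time to decode, so the decoder uses $O(N)$ operations.
\end{IEEEproof}

\end{document}
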